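# Hessian Smoothness Determines How Far the Transient Stage of Constant-Step D²/Exact-Diffusion Can Be Shortened

Claude

*Autonomous unpublished manuscript*

## Abstract

D²/Exact-Diffusion is a decentralized stochastic gradient method that corrects the bias caused by heterogeneous data. For smooth and strongly convex costs on $n$ nodes with spectral gap $1-\beta$, Yuan, Alghunaim and Huang proved that it reaches linear speedup after $\tilde O(n/(1-\beta))$ iterations. They shortened this transient stage to $\tilde O((1-\beta)^{-1/2})$ by adding inner loops. We determine, up to logarithmic factors, how far the first bound can be improved when the recursion is left unchanged and only its constant step size and its output may be chosen. The condition number is fixed, the noise has bounded variance, and the dimension is unrestricted.

Without further assumptions, the worst-case order $n/(1-\beta)$ cannot be improved by any output rule, even one that sees all iterates and gradients of all nodes. With Lipschitz Hessians, the exact worst-case order is $(1-\beta)^{-1/2}+\min\{n,\ n^{1/3}(1-\beta)^{-2/3}\}$. We also find the exact order for every Hölder exponent in between. With Lipschitz Hessians, a weighted time average at each node gives transient stages $n$, $n^{1/2}$ and $n^{1/3}$ on the ring and on the two- and three-dimensional tori, in place of $n^3$, $n^2$ and $n^{5/3}$. These orders equal the network diameters, so they are optimal among all decentralized algorithms.

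## 1 Introduction

Let $n$ nodes, joined by an undirected network, cooperate to solve

$$
\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}
$$

Node $i$ can sample stochastic gradients of its own smooth and strongly convex cost $f_i$. We write $x^\star$ for the solution and $b^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$ for the data heterogeneity.

After $T$ iterations, parallel SGD is at distance about $1/\sqrt{nT}$ from $x^\star$. A decentralized method that attains this accuracy has *linear speedup*. The iterations spent before that point form its *transient stage*. For decentralized SGD (D-SGD) this stage has order $n/(1-\beta)^2$ [5, 6].

Yuan, Alghunaim and Huang [1] proved three results on the strongly convex problem. First, D²/Exact-Diffusion [2, 3, 4] has transient stage $\tilde O(n/(1-\beta))$. Second, D-SGD can need that many iterations even on homogeneous data. Third, multi-round gossip with gradient accumulation reduces the stage to $\tilde O((1-\beta)^{-1/2})$.

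These results suggest that the plain recursion has reached its limit and that the inner loops are needed. However, the lower bound in [1] concerns another algorithm, and only its last local iterates. We ask what the shortest transient stage of D²/Exact-Diffusion itself is.

### 1.1 Main Results

Suppose that the local Hessians are Hölder continuous with exponent $\nu\in[0,1]$. The value $\nu=0$ means that nothing is assumed beyond [1], and $\nu=1$ means Lipschitz Hessians. Hessians at different nodes need not be similar. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the weight matrix $W$, and put

$$
N(T)=\sum_{i=1}^n\frac1{1+(1-\lambda_i)T}\ \in[1,n]. \tag{2}
$$

Roughly, $N(T)$ counts the modes that $T$ gossip steps leave unmixed.

Let $\mathcal E_\nu(T)$ be the worst-case expected distance to $x^\star$ after $T$ iterations, under the best constant step size and the best output rule. Once $T$ exceeds $(1-\beta)^{-1/2}$ by a polylogarithmic factor, we prove

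$$
\mathcal E_\nu(T)=\tilde\Theta\left(\frac1{\sqrt{nT}}+\Big(\frac{N(T)}{nT}\Big)^{\frac{1+\nu}2}\right). \tag{3}
$$

The upper bound holds on every network. The lower bound holds on every network if $\nu=1$, and on *walk-regular* networks if $\nu<1$. This class is defined in Section 2.1 and contains rings, tori and hypercubes. On walk-regular networks we also show that the error is bounded below by a constant for $T\le\frac13(1-\beta)^{-1/2}$.

**Transient stage.** Table 1 lists the consequences. For $\nu=0$, the worst-case bound of [1] is final. For $\nu=1$, it improves polynomially on each listed topology.

| Network | Bound in [1] | **Exact order, $\nu=0$** | **Exact order, $\nu=1$** | DSMT [10] | Inner loops [1] |
|---|---|---|---|---|---|
| Ring | $n^3$ | $n^2$ | $n$ | $n^{3/2}$ | $n$ |
| 2D torus | $n^2$ | $n$ | $n^{1/2}$ | $n$ | $n^{1/2}$ |
| 3D torus | $n^{5/3}$ | $n$ | $n^{1/3}$ | $n^{5/6}$ | $n^{1/3}$ |
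| Hypercube | $n$ | $n$ | $n^{1/3}$ | $n^{1/2}$ | $1$ |
| Worst case | $\frac n{1-\beta}$ | $\frac n{1-\beta}$ | $\frac1{\sqrt{1-\beta}}+\min\{n,\frac{n^{1/3}}{(1-\beta)^{2/3}}\}$ | $\sqrt{\frac n{1-\beta}}$ | $\frac1{\sqrt{1-\beta}}$ |

*Table 1: Transient stages up to logarithmic factors. The last two columns are upper bounds for other algorithms. Those algorithms use knowledge of $\beta$ but need no Hessian assumption.*

**When inner loops are needed.** Constant-step D²/Exact-Diffusion is optimal on the ring exactly when $\nu\ge1/3$. The corresponding conditions are $\nu\ge1/2$ on the 2D torus and $\nu=1$ on the 3D torus. In these cases each node only averages its own past iterates, and the tuning does not involve $W$.

**Comparison with D-SGD.** With local time averaging, homogeneous D-SGD still needs $\tilde\Omega(n^2)$ iterations on the ring, even for a quadratic cost. D²/Exact-Diffusion needs $\tilde O(n)$ for heterogeneous costs with Lipschitz Hessians. The agreement between the two methods found in [1] therefore disappears under local averaging.

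### 1.2 Contributions

- We prove a lower bound for D²/Exact-Diffusion that covers every constant step size and every output rule (Theorem 2).
- We match it up to logarithmic factors with a weighted time average (Theorem 1). The analysis allows step sizes near $\sqrt{1-\beta}/L$, whereas [1] uses step sizes of order at most $(1-\beta)/L$.
- We derive the exact transient stages in the worst case and on standard topologies (Corollaries 1–3), and separate the method from homogeneous D-SGD (Proposition 1).

### 1.3 Related Works

**Transient stage.** The order $n/(1-\beta)$ was also obtained for Exact-Diffusion and gradient tracking in [7, 8, 9]. The best general bound we know without inner loops is $\sqrt{n/(1-\beta)}$, for the momentum tracking method DSMT [10]. Our worst-case order for $\nu=1$ never exceeds it, since $\min\{x,y\}\le x^{1/4}y^{3/4}$.

**Dependence on the whole spectrum.** Sums over all eigenvalues appear in the D-SGD analyses [11, 12]. The ratio $n/N(T)$ is close to the effective number of neighbors in [11]. The closest lower bound is that of Alghunaim, Cai and Sayed [13], for the network-average iterate of constant-step gradient tracking. That bound concerns one output, while ours concerns all outputs.

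**Averaging and higher smoothness.** Linearizing at the solution and averaging in time is the method of Polyak and Juditsky [14]. An asymptotic version for gossip algorithms is in [15], and [16] studies constant-step D-SGD as a Markov chain. For local SGD, Glasgow, Yuan and Ma [17] showed that noise creates a bias which third-order smoothness reduces. The second term in (3) has the same origin.

**Proof techniques.** Lemma 3 is a small-gain argument with exponential weights, in the tradition of [18]. Square-root network dependence through tuning is known for ADMM on quadratic consensus problems [19]. Diameter lower bounds follow [20]. Two-point arguments with a smooth bump are standard in statistics [21]. Here the bump is placed where the algorithm's own noise prevents it from sampling.

### 1.4 Notations

Bold letters collect local vectors, as in $\mathbf x=(x_1,\dots,x_n)$, and $n\times n$ matrices act on the node index. We put $J=\frac1n\mathbb 1\mathbb 1^T$, $\mathbf x^\star=(x^\star,\dots,x^\star)$ and $\nabla f(\mathbf x)=(\nabla f_i(x_i))_i$. We use the normalized norms

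$$
\|\mathbf x\|_1=\frac1n\sum_i\|x_i\|\ \le\ \|\mathbf x\|_2=\Big(\frac1n\sum_i\|x_i\|^2\Big)^{1/2}.
$$

For a linear map, $\|\cdot\|_1$ is the induced norm. For a random vector, $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$. The signs $\lesssim$ and $\gtrsim$ hide absolute constants, and a tilde hides logarithmic factors.

## 2 Preliminaries and Assumptions

### 2.1 Weight Matrix

**Assumption 1 (Weight matrix).** We have $n\ge2$. The matrix $W$ is nonnegative, symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$.

Let $\beta=\max\{|\lambda_2|,|\lambda_n|\}$ and $\bar W=(I+W)/2$. We call $W$ *walk-regular* if each power of $W$ has constant diagonal and $\beta=\lambda_2$. Every vertex-transitive $W$ with $\lambda_2\ge|\lambda_n|$ qualifies. Examples are the matrix $W_\beta=\beta I+(1-\beta)J$ used in [1], and large rings, tori and hypercubes with equal weights on each node and its neighbors.

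### 2.2 D²/Exact-Diffusion Algorithm

Let $\mathbf g^{(k)}=\nabla f(\mathbf x^{(k)})+\mathbf s^{(k)}$ be the stochastic gradients at time $k\ge0$. Set $\mathbf x^{(k)}=0$ for $k\le0$ and $\mathbf g^{(k)}=0$ for $k<0$. Algorithm 1 of [1] is

$$
\mathbf x^{(k+1)}=\bar W\big(2\mathbf x^{(k)}-\mathbf x^{(k-1)}-\gamma(\mathbf g^{(k)}-\mathbf g^{(k-1)})\big). \tag{4}
$$

An *output rule* is any measurable function of $\mathbf x^{(0)},\dots,\mathbf x^{(T)}$ and $\mathbf g^{(0)},\dots,\mathbf g^{(T-1)}$. It may depend on $W$, $\gamma$ and $T$.

### 2.3 Assumptions

**Assumption 2 (Costs).** Each $f_i$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$.

**Assumption 3 (Hessian exponent).** Either $\nu=0$ and we set $M=L$, or $\nu\in(0,1]$ and
$$\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le M\|x-y\|^\nu\qquad\text{for all } i,x,y.$$

**Assumption 4 (Gradient noise).** Fix $q\in\{1,2\}$. Given the past, the vectors $s_1^{(k)},\dots,s_n^{(k)}$ are independent, have mean zero, and have $2q$-th moments at most $\sigma^{2q}$.

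The case $q=1$ is the bounded-variance model of [1]. We use $q=2$ only to obtain mean-square bounds. The regularized logistic regression problem in the experiments of [1] satisfies Assumptions 2–4 with $\nu=1$ and $q=2$.

### 2.4 Minimax Error and Transient Stage

Let $\mathcal C_\nu$ contain all problems, in all dimensions, that satisfy Assumptions 2–4 with

$$
\mu=\tfrac12,\quad L=\tfrac32,\quad \sigma=1,\quad q=1,\quad b\le2,\quad \|x^\star\|\le2,
$$

and with $M=1$ if $\nu>0$. For a given $W$, define

$$
\mathcal E_\nu(T)=\inf_{\gamma>0}\ \inf_{\text{output rules }\hat x}\ \sup_{\mathcal C_\nu}\ \mathbb E\|\hat x-x^\star\|.
$$

Fix any constant $c_0\ge3$. The *transient stage* is the least $T_0$ such that $\mathcal E_\nu(T)\le\ln^{c_0}(nT)/\sqrt{nT}$ for all $T\ge T_0$. For a specified estimator, we use its worst-case error in place of $\mathcal E_\nu$. For local estimators, this error is averaged over the nodes.

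Statements about transient stages refer to fixed $\nu$ and $n\to\infty$, with $1/(1-\beta)$ at most polynomial in $n$. Theorems 1 and 2 are non-asymptotic.

## 3 Fundamental Transformation

Let $\mathcal B$ be the backward shift in time, and let $\Delta=1-\mathcal B$. Put $Q=\bar W^{-1}-I$. Its eigenvalues are

$$
\omega_i=\frac{1-\lambda_i}{1+\lambda_i}\ge\frac{1-\lambda_i}2 .
$$

Multiplying (4) by $\bar W^{-1}$ gives

$$
\Delta^2\mathbf x+Q\mathbf x=-\gamma\mathcal B\Delta\mathbf g. \tag{5}
$$

This is a discrete wave equation. A slow mode oscillates with frequency about $\sqrt{\omega_i}$, which explains the time scale $(1-\beta)^{-1/2}$.

Write $\mathbf x[z]=\sum_{k\ge0}\mathbf x^{(k)}z^k$ for the formal generating series. Then (5) reads

$$
\Big(1-z+\frac Q{1-z}\Big)\mathbf x[z]=-\gamma z\,\mathbf g[z]. \tag{6}
$$

If all costs have curvature $\eta/\gamma$, the mode with eigenvalue $\omega$ is governed by

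$$
F_{\omega,\eta}(z)=1-(1-\eta)z+\frac\omega{1-z},\qquad \frac1{F_{\omega,\eta}(z)}=\sum_{t\ge0}h_t(\omega,\eta)z^t .
$$

**Lemma 1 (Scalar response).** Let $0<\eta\le1$, $\omega\ge0$ and $\bar\lambda=1/(1+\omega)$. Write $F=F_{\omega,\eta}$ and $h_t=h_t(\omega,\eta)$.

(a) Suppose that $\omega=0$ or $\omega\ge2\eta^2$, and let $0\le\delta\le\eta/12$. On the disc $|z|\le1+\delta$ we have $|F(z)|\ge\eta-5\delta$. If $\omega>0$, we also have $|(1-z)F(z)|\ge\eta^2/3$ there. Moreover,
$$\sum_{t\ge0}h_t^2\le\frac1{\eta+\omega/2}.$$

(b) If $(1-\eta)^k\le1/2$, then
$$\sum_{t<k}h_t^2\ge\frac{\bar\lambda^2}{40(\eta+1-\bar\lambda)}.$$

(Proof is in Appendix A.1.)

We next account for unequal Hessians. Put $H_i=\nabla^2f_i(x^\star)$ if $\nu>0$, and $H_i=LI$ if $\nu=0$. Let $H=\mathrm{diag}(H_i)$, $\bar H=\frac1n\sum_iH_i$ and $\mathbf e^{(k)}=\mathbf x^{(k)}-\mathbf x^\star$. Assumptions 2 and 3 give

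$$
\mathbf g^{(k)}=\nabla f(\mathbf x^\star)+H\mathbf e^{(k)}+\mathbf r^{(k)}+\mathbf s^{(k)},\qquad \|r_i^{(k)}\|\le M\|e_i^{(k)}\|^{1+\nu}. \tag{7}
$$

Let $G=\sum_{t\ge1}(\bar W^t-J)$, which is the pseudoinverse of $Q$. Let $U=I-\bar H^{-1}JH$, where $\bar H^{-1}$ acts at each node.

**Lemma 2 (Transformed recursion).** Under Assumptions 1–3, at every time $k\ge2$,

$$
\mathbf e=\mathcal P\mathbf e-\mathcal R(\mathbf r+\mathbf s), \tag{8}
$$

where

$$
\mathcal P=-\gamma^{-1}\bar H^{-1}J\mathcal B^{-1}\Delta-UG(\Delta^2+\gamma H\mathcal B\Delta),\qquad
\mathcal R=\bar H^{-1}J+\gamma UG\mathcal B\Delta .
$$

(Proof is in Appendix A.2.)

Every term of $\mathcal P$ contains a time difference. Time averaging will therefore turn $\mathcal P$ into a contraction.

## 4 Convergence Results

For a horizon $T$, set

$$
m=\lceil\log_2(nT)\rceil,\qquad \ell=\Big\lfloor\frac T{4m}\Big\rfloor,\qquad \gamma=\frac{12}{\mu\ell},\qquad \mathcal A=\frac1\ell\sum_{t=0}^{\ell-1}\mathcal B^t. \tag{9}
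$$

The local outputs and their network average are

$$
\hat x_i=(\mathcal A^{2m+1}x_i)^{(T)},\qquad \hat x=\frac1n\sum_i\hat x_i .
$$

Thus $\hat x_i$ is a convex combination of the iterates of node $i$, with weights known in advance. It requires one accumulator and no additional communication.

We assume that the horizon is long enough for

$$
\ell\ge26\kappa\sqrt{\frac{\ln(3n)}{1-\beta}}. \tag{10}
$$

Define

$$
R_0=\|x^\star\|+\frac bL,\qquad
\Upsilon=\frac{R_0}{nT}+\frac{\kappa\sigma m}{\mu}\sqrt{\frac{N(T)}{nT}},\qquad
S=\Big(\sum_{i\ge2}(1-\lambda_i)^{-2}\Big)^{1/4}.
$$

We first bound the error of the unaveraged iterates.

**Lemma 3 (Ergodic error).** Let Assumptions 1, 2 and 4 hold, together with (9) and (10). Put
$$Y_k=\Big(\frac1\ell\sum_{t=k-\ell+1}^k\|\mathbf e^{(t)}\|_2^2\Big)^{1/2}.$$
Then $\|Y_k\|_{L^{2q}}\lesssim\Upsilon$ for all $k\ge2m\ell$. (Proof is in Appendix B.1.)

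After averaging, this error enters only through its power $1+\nu$.

**Theorem 1 (Convergence property).** Under Assumptions 1–4, (9) and (10),

$$
\|\hat x-x^\star\|_{L^q}\ \lesssim\ \frac\sigma\mu\sqrt{\frac m{nT}}+\frac M\mu\Upsilon^{1+\nu}+\frac{R_0}{nT}. \tag{11}
$$

The $L^q$ norm of the local error $\frac1n\sum_i\|\hat x_i-x^\star\|$ satisfies the same bound with the additional term

$$
\frac\sigma\mu\sqrt{\frac m{nT}}\cdot\frac{\kappa m^2S^2}{T^2}. \tag{12}
$$

(Proof is in Appendix B.2.)

**Remark 1.** For quadratic costs we may take $\nu=1$ and $M=0$. Then $\hat x$ has transient stage $\tilde O((1-\beta)^{-1/2})$ on every network. For any costs and $q=2$, the inequality $f(\hat x)-f(x^\star)\le\frac L2\|\hat x-x^\star\|^2$ converts (11) into a bound on the expected cost gap.

## 5 Lower Bounds

### 5.1 D²/Exact-Diffusion with Arbitrary Outputs

In dimension of order $\ln(nT)$, the noise keeps all iterates outside a small ball around the solution. The costs can then be changed inside that ball without affecting the run. The next lemma measures how far such a change can move the solution.

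**Lemma 4 (Unobserved perturbation).** Let $c$ be a unit vector, and let $f_i(x)=\frac12\|x-c-v_i\|^2$ with $\sum_iv_i=0$ and $\|v_i\|\le1$. Let the noise be additive and i.i.d., with mean zero and variance at most one.

Take radii $\rho_i\in(0,\frac12]$ and put $\bar\rho^2=\frac1n\sum_i\rho_i^2$. Suppose that, with probability at least $1/2$, the iterates (4) satisfy

$$
\|x_i^{(k)}-c\|\ge\rho_i\qquad\text{for all } i \text{ and all } 0\le k\le T. \tag{13}
$$

If $\nu=1$, or if all radii are equal, then every output rule satisfies $\sup_{\mathcal C_\nu}\mathbb E\|\hat x-x^\star\|\gtrsim\bar\rho^{1+\nu}$. (Proof is in Appendix C.1.)

**Theorem 2 (Lower bound).** Let Assumption 1 hold, and let $T\ge1$ and $\nu\in[0,1]$.

(a) If $\nu=1$ or $W$ is walk-regular, then

$$
\mathcal E_\nu(T)\gtrsim\frac1{\sqrt{nT}}+\Big(\frac{N(T)}{nT}\Big)^{\frac{1+\nu}2}.
$$

(b) If $W$ is walk-regular and $T\le\frac13(1-\beta)^{-1/2}$, then $\mathcal E_\nu(T)\gtrsim1$.

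(Proof is in Appendix C.2.)

**Remark 2.** Part (a) uses Gaussian noise in dimension $O(\ln(nT))$. On walk-regular networks its hard problems have homogeneous data. Part (b) uses noiseless heterogeneous problems in dimension $n+1$. All of these problems also satisfy Assumption 4 with $q=2$. By strong convexity and Jensen's inequality, the squares of these bounds are lower bounds for the expected cost gap.

### 5.2 Exact Transient Stages

Theorems 1 and 2 give (3). The squared ratio of its second term to its first is

$$
\Phi(T)=\frac{N(T)^{1+\nu}}{(nT)^\nu}.
$$

**Corollary 1 (Transient stage).** Let $\nu\in(0,1]$, and let $T_\nu$ be the least positive integer with $\Phi(T_\nu)\le1$. On every network the transient stage is $\tilde O(T_\nu+(1-\beta)^{-1/2})$. On walk-regular networks it is $\tilde\Theta(T_\nu+(1-\beta)^{-1/2})$.

*Proof.* Condition (10) holds for all $T$ above a threshold of order $\tilde O((1-\beta)^{-1/2})$. If also $T\ge T_\nu$, then (11) is $O(m^2/\sqrt{nT})$. This proves the upper bound.

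The function $T^\nu\Phi(T)$ is nonincreasing, so $\Phi(T)\ge((T_\nu-1)/T)^\nu$ for $T<T_\nu$. Also $T_\nu\le\lceil n^{1/\nu}\rceil$. Hence Theorem 2(a) excludes linear speedup when $T$ is below $T_\nu$ by a large enough power of $\ln n$. Theorem 2(b) supplies the other term. ∎

**Corollary 2 (Worst-case network).** For $\nu\in[0,1]$, the largest transient stage over networks with given $n$ and $\beta$ is

$$
\tilde\Theta\left(\frac1{\sqrt{1-\beta}}+\min\left\{n^{1/\nu},\ \Big(\frac n{(1-\beta)^{1+\nu}}\Big)^{\frac1{1+2\nu}}\right\}\right),
$$

where $n^{1/0}=\infty$. In particular, it is $\tilde\Theta(n/(1-\beta))$ for $\nu=0$.

*Proof.* We have $N(T)\le1+\frac{n-1}{1+(1-\beta)T}$, with equality for the walk-regular matrix $W_\beta$. For that matrix,

$$
1+\Phi(T)\asymp1+\frac n{T^\nu+(1-\beta)^{1+\nu}T^{1+2\nu}}.
$$

The right side is bounded once $T$ reaches the stated minimum. It exceeds any prescribed power of $\ln n$ when $T$ is below that minimum by a large enough power of $\ln n$. Now apply Theorems 1 and 2. ∎

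**Corollary 3 (Standard topologies).** Let $\nu\in[0,1]$. With equal weights, the transient stage is

- $\tilde\Theta(n+n^{2/(1+3\nu)})$ on the ring;
- $\tilde\Theta(n^{1/p}+n^{1/(1+2\nu)})$ on the torus of fixed dimension $p\ge2$;
- $\tilde\Theta(n^{1/(1+2\nu)})$ on the hypercube.

On the ring, the tori with $p\le3$ and the hypercube, the local outputs $\hat x_i$ attain these orders.

*Proof.* Regard the ring as the torus with $p=1$. The eigenvalues satisfy $1-\lambda_j\asymp|j|^2n^{-2/p}$, where $j$ ranges over the integer points of $(-\frac12n^{1/p},\frac12n^{1/p}]^p$. Thus $(1-\beta)^{-1/2}\asymp n^{1/p}$. Summation gives $N(T)\asymp1+n/\sqrt T$ for $p=1$, and $N(T)=\tilde\Theta(1+n/T)$ for $p\ge2$.

On the hypercube $1-\beta\asymp1/\ln n$, so again $N(T)=\tilde\Theta(1+n/T)$. Substituting these estimates into $\Phi$ and applying Theorems 1 and 2 gives the three orders.

For $p\le3$ the series $\sum_{j\ne0}|j|^{-4}$ converges, so $S\asymp n^{1/p}$. On the hypercube $S=\tilde O(n^{1/4})$. In these cases (12) does not lengthen the transient stage. ∎

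**Remark 3 (Optimality among all algorithms).** On a torus, take $f_i(x)=\frac12(x-v_i)^2$. Let $v_i$ equal a common sign on a slab containing a quarter of the nodes, and let $v_i=0$ elsewhere. If information travels one edge per iteration, the opposite slab cannot learn the sign in $o(n^{1/p})$ iterations. Every decentralized algorithm therefore has a local transient stage $\Omega(n^{1/p})$, as in [20].

Corollary 3 meets this bound exactly when $\nu\ge1/3$ for $p=1$, and exactly when $\nu\ge(p-1)/2$ for $p\ge2$. In the remaining cases, the inner loops of [1] give a polynomial gain that no output rule can reproduce.

### 5.3 Homogeneous D-SGD with Local Averaging

**Proposition 1.** Let $W$ be walk-regular, let $f_i(x)=\frac12(x-1)^2$, and let the noise be i.i.d. $\mathcal N(0,\frac12)$. Run D-SGD,
$$\mathbf x^{(k+1)}=W(\mathbf x^{(k)}-\gamma\mathbf g^{(k)}),\qquad \mathbf x^{(0)}=0,$$
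with any $\gamma\in(0,1]$. For all deterministic weights $w_k\ge0$ and every node $i$,

$$
\mathbb E\Big|\sum_{k=0}^Tw_kx_i^{(k)}-1\Big|\gtrsim\Big(\frac1{nT}\sum_{j:\lambda_j\ge0}\lambda_j^{2T}\Big)^{1/2}.
$$

Hence these local averages have transient stage $\tilde\Omega(n^{2/p})$ on the torus of fixed dimension $p\ge1$. (Proof is in Appendix C.3.)

## 6 Conclusion and Discussion

We determined how far the strongly convex transient stage in [1] can be shortened without changing the recursion. Under the original assumptions, its worst-case order cannot be improved by any constant step size or output rule. With Lipschitz Hessians, time averaging gives a polynomial improvement and makes the method optimal on rings and on two- and three-dimensional tori.

Several questions remain. The lower bounds do not cover time-varying step sizes or fixed dimension. For $\nu<1$, and for the term $(1-\beta)^{-1/2}$, they require walk-regularity. We have not optimized the dependence on $\kappa$ or the logarithmic factors, and we have not treated the generally convex scenario.

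## Appendix A: The Fundamental Transformation

### A.1 Proof of Lemma 1

**(a)** Put $u=1-z$. Then $F=\eta+(1-\eta)u+\omega/u$, and $\operatorname{Re}u\ge-\delta$ on the disc. If $\omega=0$, then $\operatorname{Re}F\ge\eta-\delta$. Now let $\omega\ge2\eta^2$.

If $|u|^2\ge\omega/4$, then

$$
\operatorname{Re}F=\eta+\Big(1-\eta+\frac\omega{|u|^2}\Big)\operatorname{Re}u\ge\eta-5\delta .
$$

It follows that $|uF|\ge\frac\eta{\sqrt2}\cdot\frac{7\eta}{12}\ge\eta^2/3$.

If $|u|^2<\omega/4$, then

$$
|uF|\ge\omega-|u|^2-\eta|u|\ge\tfrac38\omega\ge\eta^2/3 .
$$

It follows that $|F|\ge\frac34\sqrt\omega\ge\eta$.

In particular, the rational function $1/F$ is analytic on the closed disc. On the unit circle, $\operatorname{Re}\frac1{1-z}=\frac12$ for $z\ne1$, so $\operatorname{Re}F\ge\eta+\omega/2$. Therefore

$$
\frac1{|F|^2}=\frac{\operatorname{Re}(1/F)}{\operatorname{Re}F}\le\frac{\operatorname{Re}(1/F)}{\eta+\omega/2}.
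$$

The mean of $1/F$ over the circle is $1/F(0)=\bar\lambda\le1$. Parseval's identity gives the last claim.

**(b)** Put $a=1-\eta$. Then

$$
\frac1{F(z)}=\frac{\bar\lambda(1-z)}{1-\bar\lambda(1+a)z+\bar\lambda az^2}.
$$

So $h_0=\bar\lambda$, and $(h_t)_{t\ge0}$ obeys the linear recurrence with characteristic polynomial $X^2-\bar\lambda(1+a)X+\bar\lambda a$. Its roots $z_1,z_2$ lie in the closed unit disc, because $0\le\bar\lambda a\le1$ and $0\le\bar\lambda(1+a)\le1+\bar\lambda a$.

Apply the Cayley–Hamilton theorem to the $t$-th power of the companion matrix. It gives

$$
h_{2t}-(z_1^t+z_2^t)h_t+(\bar\lambda a)^th_0=0 .
$$

Hence $\bar\lambda^2(\bar\lambda a)^{2t}\le5(h_{2t}^2+h_t^2)$. Summing over $0\le t<k/2$ yields

$$
10\sum_{t<k}h_t^2\ \ge\ \bar\lambda^2\,\frac{1-(\bar\lambda a)^k}{1-(\bar\lambda a)^2}\ \ge\ \frac{\bar\lambda^2}{4(\eta+1-\bar\lambda)}.\qquad∎
$$

### A.2 Proof of Lemma 2

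By the definition of $U$, we have $\mathbf e=\bar H^{-1}JH\mathbf e+U\mathbf e$. We rewrite both terms.

Apply $J$ to (5) and sum in time. This gives $J\mathbf g^{(k)}=-\gamma^{-1}J(\mathbf e^{(k+1)}-\mathbf e^{(k)})$. Since $J\nabla f(\mathbf x^\star)=0$, equation (7) yields

$$
JH\mathbf e=-\gamma^{-1}J\mathcal B^{-1}\Delta\mathbf e-J(\mathbf r+\mathbf s).
$$

Next, $UJ=0$, $GQ=I-J$ and $Q\mathbf x^\star=0$. Hence $U\mathbf e=UGQ\mathbf x$. For $k\ge2$ the constant $\nabla f(\mathbf x^\star)$ cancels in $\mathcal B\Delta\mathbf g$, so (5) and (7) give

$$
U\mathbf e=-UG\big(\Delta^2\mathbf e+\gamma\mathcal B\Delta(H\mathbf e+\mathbf r+\mathbf s)\big).
$$

Combining the two identities proves (8). ∎

## Appendix B: Convergence Analysis

### B.1 Proof of Lemma 3

Put $\eta=\gamma L=12\kappa/\ell$ and $\delta=1/\ell=\gamma\mu/12$. Condition (10) gives $\eta\le\frac12\sqrt{1-\beta}$. Thus $\omega_i\ge2\eta^2$ for $i\ge2$, and Lemma 1(a) applies to every mode.

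**Step 1: a pathwise bound.** Write

$$
\mathbf g^{(k)}=\nabla f(\mathbf x^\star)+L\mathbf e^{(k)}+\mathbf d^{(k)}+\mathbf s^{(k)}.
$$

The function $\frac L2\|x\|^2-f_i(x)$ is convex and $(L-\mu)$-smooth, so $\|\mathbf d^{(k)}\|_2\le(L-\mu)\|\mathbf e^{(k)}\|_2$. Equation (6) becomes

$$
F_{Q,\eta}(z)\,\mathbf e[z]=-\mathbf x^\star-\frac{\gamma z}{1-z}\nabla f(\mathbf x^\star)-\gamma z\,\mathbf d[z]-\gamma z\,\mathbf s[z]. \tag{14}
$$

Define the noise response by $\boldsymbol\zeta[z]=-\gamma zF_{Q,\eta}(z)^{-1}\mathbf s[z]$. For a sequence $\mathbf v$, put

$$
\|\mathbf v\|_{[k]}^2=\sum_{t=0}^k(1+\delta)^{2t}\|\mathbf v^{(t)}\|_2^2 .
$$

Multiplication by an analytic function bounded by $C$ on $|z|\le1+\delta$ increases this seminorm by at most the factor $C$. Indeed, truncating the input after time $k$ does not change the output up to time $k$, and Parseval's identity then applies on $|z|=1+\delta$.

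We use this fact in an orthonormal eigenbasis of $W$. The vector $\nabla f(\mathbf x^\star)$ has no component on the mode $\omega_1=0$. Lemma 1(a) and (14) therefore give

$$
\|\mathbf e\|_{[k]}\le\frac{\|x^\star\|}{\eta-5\delta}+\frac{3\gamma(1+\delta)b}{\eta^2}+\frac{(1+\delta)(\eta-12\delta)}{\eta-5\delta}\|\mathbf e\|_{[k]}+\|\boldsymbol\zeta\|_{[k]}.
$$

The first two terms sum to at most $4R_0/\eta$. The coefficient of $\|\mathbf e\|_{[k]}$ on the right is at most

$$
\frac{\eta-11\delta}{\eta-5\delta}\le1-\frac{6\delta}\eta=1-\frac1{2\kappa}.
$$

Consequently,

$$
\|\mathbf e\|_{[k]}\le\ell R_0+2\kappa\|\boldsymbol\zeta\|_{[k]}. \tag{15}
$$

**Step 2: the noise response.** We use Burkholder's inequality in the following form (see [22]). Hilbert-space martingale differences $X_j$ satisfy

$$
\Big\|\sum_jX_j\Big\|_{L^{2q}}^2\lesssim\sum_j\|X_j\|_{L^{2q}}^2,\qquad q\in\{1,2\}.
$$

For $q=1$ this is orthogonality. Order the noise vectors by time and then by node. By Assumption 4 and Lemma 1(a),

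$$
\big\|\,\|\boldsymbol\zeta^{(k)}\|_2\big\|_{L^{2q}}^2
\lesssim\frac{\gamma^2\sigma^2}n\sum_{i=1}^n\sum_{t\ge0}h_t(\omega_i,\eta)^2
\le\frac{4\gamma^2\sigma^2}n\sum_{i=1}^n\frac1{1/T+1-\lambda_i}.
$$

The last sum equals $TN(T)$. Since $\ell\ge T/(8m)$, we have $\gamma\lesssim m/(\mu T)$. Hence

$$
\big\|\,\|\boldsymbol\zeta^{(k)}\|_2\big\|_{L^{2q}}\lesssim\frac{\sigma m}\mu\sqrt{\frac{N(T)}{nT}}\qquad\text{for all }k. \tag{16}
$$

**Step 3: conclusion.** Since $(1+\delta)^\ell\in[2,3]$,

$$
Y_k\le3\ell^{-1/2}(1+\delta)^{-k}\|\mathbf e\|_{[k]}.
$$

Also $\sum_{t\le k}(1+\delta)^{2(t-k)}\le2\ell$. Combine (15), (16) and Minkowski's inequality in $L^q$. For $k\ge2m\ell$ this gives

$$
\|Y_k\|_{L^{2q}}\lesssim\sqrt\ell\,4^{-m}R_0+\frac{\kappa\sigma m}\mu\sqrt{\frac{N(T)}{nT}}\le\Upsilon.\qquad∎
$$

### B.2 Proof of Theorem 1

A *filter* is a finite sum $\mathcal F=\sum_tF_t\mathcal B^t$ whose coefficients are deterministic linear maps on $(\mathbb R^d)^n$. The norm $[\![\mathcal F]\!]=\sum_t\|F_t\|_1$ is submultiplicative. The filter $\mathcal A$ commutes with every filter. It satisfies $[\![\mathcal A]\!]=1$ and $[\![\mathcal A\Delta]\!]=2/\ell$.

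Some filters below look ahead in time. For the analysis only, we continue the recursion beyond $T$.

**Step 1: contraction.** We have $\|\bar W^t-J\|_1\le\min\{2,\sqrt n\exp(-(1-\beta)t/2)\}$. Bound the sum over $t\ge1$ by an integral, and split the integral at $t=\ln n/(1-\beta)$. This gives

$$
\|G\|_1\le\frac{2\ln(3n)}{1-\beta}\le\frac{\ell^2}{338\kappa^2}.
$$

Moreover, $\|U\|_1\le2\kappa$, $\|H\|_1\le L$ and $\|\bar H^{-1}J\|_1\le1/\mu$. Therefore

$$
[\![\mathcal A^2\mathcal P]\!]\le\frac2{\gamma\mu\ell}+2\kappa\|G\|_1\Big(\frac4{\ell^2}+\frac{2\gamma L}\ell\Big)\le\frac16+\frac{56}{338}\le\frac13,
$$

$$
[\![\mathcal A\mathcal R]\!]\le\frac1\mu+\frac{4\kappa\gamma\|G\|_1}\ell\le\frac2\mu .
$$

**Step 2: expansion.** The filter $\mathcal P$ looks back at most two steps. Iterating (8) thus gives, at all times $k\ge2m$,

$$
\mathbf e=\mathcal P^m\mathbf e-\sum_{j=0}^{m-1}\mathcal P^j\mathcal R(\mathbf r+\mathbf s).
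$$

The output uses only times $k\ge T-(2m+1)(\ell-1)>2m$. We may therefore apply $\mathcal A^{2m+1}$ at time $T$ to obtain

$$
\hat{\mathbf x}-\mathbf x^\star=\Big[(\mathcal A^2\mathcal P)^m(\mathcal A\mathbf e)-\mathcal M\mathcal A\mathcal R(\mathcal A\mathbf r)-\mathcal M\mathcal A\mathcal R(\mathcal A\mathbf s)\Big]^{(T)}, \tag{17}
$$

where

$$
\mathcal M=\sum_{j=0}^{m-1}\mathcal A^{2(m-j)-1}(\mathcal A^2\mathcal P)^j,\qquad [\![\mathcal M]\!]\le\frac32 .
$$

The filters $(\mathcal A^2\mathcal P)^m$ and $\mathcal M\mathcal A\mathcal R$ look back at most $2m\ell$ steps. So their arguments are evaluated only at times $k\ge T-2m\ell\ge2m\ell$.

**Step 3: the first two terms.** Jensen's inequality and (7) give

$$
\|(\mathcal A\mathbf e)^{(k)}\|_1\le Y_k,\qquad \|(\mathcal A\mathbf r)^{(k)}\|_1\le MY_k^{1+\nu}.
$$

Since $1+\nu\le2$, Lemma 3 applies to both. The $\|\cdot\|_1$ norms of the first two terms of (17) are thus bounded in $L^q$ by a constant times

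$$
3^{-m}\Upsilon+\frac M\mu\Upsilon^{1+\nu}.
$$

We have $3^{-m}\le(nT)^{-3/2}$, $\kappa m\le T$ and $N(T)\le n$. Hence $3^{-m}\Upsilon\le\frac{R_0}{nT}+\frac\sigma{\mu\sqrt{nT}}$.

**Step 4: noise in the network average.** Let $F$ be a linear map with $d\times d$ blocks $F_{ij}$. The network average of $F\mathbf v$ is $\frac1n\sum_j(\sum_iF_{ij})v_j$. Testing $F$ on vectors supported at node $j$ shows that $\|\sum_iF_{ij}\|\le\|F\|_1$.

By orthogonality of the noise, the network average of $F(\mathcal A\mathbf s)^{(k)}$ has $L^2$ norm at most $\|F\|_1\sigma/\sqrt{n\ell}$. Sum this over the coefficients of $\mathcal M\mathcal A\mathcal R$. The last term of (17) then contributes at most $3\sigma/(\mu\sqrt{n\ell})$ to the error of $\hat x$. Since $\ell\ge T/(8m)$, this proves (11).

**Step 5: noise in the local outputs.** We have

$$
\mathcal A\mathcal R(\mathcal A\mathbf s)=\mathcal A\bar H^{-1}(J\mathcal A\mathbf s)+\gamma U\mathcal B(\mathcal A\Delta)(G\mathcal A\mathbf s).
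$$

At each time, orthogonality gives

$$
\mathbb E\|J\mathcal A\mathbf s\|_2^2\le\frac{\sigma^2}{n\ell},\qquad
\mathbb E\|G\mathcal A\mathbf s\|_2^2\le\frac{\sigma^2\operatorname{tr}(G^2)}{n\ell}\le\frac{4\sigma^2S^4}{n\ell}.
$$

Also $[\![\gamma U\mathcal B\mathcal A\Delta]\!]\le48\kappa/(\mu\ell^2)$. So the $\|\cdot\|_1$ norm of the last term of (17) is bounded in $L^2$ by a constant times

$$
\frac\sigma{\mu\sqrt{n\ell}}\Big(1+\frac{\kappa S^2}{\ell^2}\Big).
$$

Together with Step 3, this proves the local bound. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Lemma 4

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. Put

$$
\psi(x)=\epsilon\langle c,x\rangle\chi(\|x\|^2).
$$

The second and third derivatives of $\psi/\epsilon$ have operator norms bounded independently of the dimension. Choose an absolute constant $\epsilon\in(0,\frac14]$ such that $\|\nabla^2\psi\|\le\frac12$ and $\nabla^2\psi$ is $1$-Lipschitz. Then

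$$
\|\nabla^2\psi(x)-\nabla^2\psi(y)\|\le\min\{1,\|x-y\|\}\le\|x-y\|^\nu .
$$

Let $\mathcal I=\{i:\rho_i\ge\bar\rho/2\}$. Define $f_i^\pm=f_i$ for $i\notin\mathcal I$, and

$$
f_i^\pm(x)=f_i(x)\mp\rho_i^{2+\nu}\,\psi\Big(\frac{x-c}{\rho_i}\Big)\qquad\text{for } i\in\mathcal I.
$$

The Hessians of these costs lie between $\frac12I$ and $\frac32I$. For $\nu>0$ they have Hölder constant at most one.

Put $\theta=\frac\epsilon n\sum_{i\in\mathcal I}\rho_i^{1+\nu}$. Jensen's inequality gives $\theta\le\epsilon\bar\rho^{1+\nu}\le\bar\rho/4\le\rho_i/2$ for $i\in\mathcal I$. Since $\nabla\psi=\epsilon c$ on the ball of radius $\frac12$, the two average costs have minimizers

$$
x_\pm^\star=c\pm\theta c .
$$

At these points each local gradient has norm at most $\|v_i\|+\frac14$. Both problems therefore belong to $\mathcal C_\nu$.

If the radii are equal, then $\theta=\epsilon\bar\rho^{1+\nu}$. If $\nu=1$, the nodes outside $\mathcal I$ contribute at most $\bar\rho^2/4$ to $\bar\rho^2$, so $\theta\ge\frac34\epsilon\bar\rho^2$.

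Drive the runs on $f$, $f^+$ and $f^-$ with the same noise. On the event (13), induction on $k$ shows that all three have the same iterates and stochastic gradients. Any output rule then returns the same point for $f^+$ and $f^-$, and its two errors sum to at least $2\theta$. The event has probability at least $1/2$, so one of the two expected errors is at least $\theta/2$. ∎

### C.2 Proof of Theorem 2

Fix $\gamma>0$ and put $a=1-\gamma$.

**First term of (a).** Take $f_i(x)=\frac12(x\mp\theta)^2$ with $\theta=1/(2\sqrt{nT})$ and noise $\mathcal N(0,\frac12)$. The run is a function of $nT$ independent $\mathcal N(\mp\theta,\frac12)$ variables. The two joint laws have Kullback–Leibler divergence one. By Pinsker's inequality their total variation distance is at most $1/\sqrt2$. Every output rule therefore has expected error at least $(1-1/\sqrt2)\theta$ on one of the two problems.

**Second term of (a).** Let $d'=\lceil4\ln(2nT)\rceil$. Work in $\mathbb R\times\mathbb R^{d'}$ with $c=(1,0)$ and $f_i(x)=\frac12\|x-c\|^2$. The noise is zero in the first coordinate and $\mathcal N(0,I/(2d'))$ in the others.

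Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $W$. By (6), the first coordinate of $x_i^{(k)}-c$ equals $-a^k$. The other $d'$ coordinates are i.i.d. centered Gaussians with total variance

$$
V_{i,k}=\frac{\gamma^2}2\sum_{j=1}^nu_j(i)^2\sum_{t<k}h_t(\omega_j,\gamma)^2 .
$$

We claim that, if $k\le T$, $|a|^k<\frac12$ and $\lambda_j\ge-\frac12$, then

$$
\gamma^2\sum_{t<k}h_t(\omega_j,\gamma)^2\ge\frac1{1280\,T\,(1+(1-\lambda_j)T)}. \tag{18}
$$

Here $k\ge1$ and $h_0=\bar\lambda=(1+\lambda_j)/2\ge\frac14$. If $\gamma>1$, the term $t=0$ already proves (18). If $\gamma\le1$, Lemma 1(b) bounds the left side below by

$$
\frac{\gamma^2}{640\,(\gamma+(1-\lambda_j)/2)}.
$$

This expression increases with $\gamma$, and Bernoulli's inequality gives $\gamma\ge1/(2T)$. This proves (18).

Define the radii by

$$
\rho_i^2=\frac1{10240\,T}\sum_{j:\lambda_j\ge-1/2}\frac{u_j(i)^2}{1+(1-\lambda_j)T}.
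$$

They are positive because $j=1$ is included, and they are less than $\frac12$. We check (13) for each pair $(i,k)$.

- If $|a|^k\ge\frac12$, the first coordinate already gives $\|x_i^{(k)}-c\|\ge\rho_i$. This includes $k=0$.
- Otherwise (18) gives $V_{i,k}\ge4\rho_i^2$. The Chernoff bound $\mathbb P(\chi^2_{d'}\le d'/4)\le\exp(-d'/4)$ then shows that $\|x_i^{(k)}-c\|<\rho_i$ has probability at most $1/(2nT)$.

A union bound proves that (13) holds with probability at least $1/2$.

Since $\operatorname{tr}W\ge0$, at least $n/3$ eigenvalues are at least $-\frac12$. These eigenvalues give the largest terms in (2). Hence

$$
\bar\rho^2\ge\frac{N(T)}{30720\,nT}.
$$

If $W$ is walk-regular, the radii are equal, because their squares form the diagonal of a function of $W$. Lemma 4 now gives the second term of (a).

**Part (b).** Let $\Pi$ be the orthogonal projector onto the eigenspace of $\lambda_2$. It is a polynomial in $W$, so its diagonal is constant.

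Work in $\mathbb R\times\mathbb R^n$ without noise. Put $c=(1,0)$ and $v_i=(0,\Pi_{\cdot i}/\sqrt{\Pi_{11}})$, and take $f_i(x)=\frac12\|x-c-v_i\|^2$. Then $\|v_i\|=1$, $\sum_iv_i=0$ and $Q\mathbf v=\omega_2\mathbf v$. Equation (6) gives $x_i^{(k)}-c=-a^kc+y_kv_i$, where

$$
y_0=0,\qquad y_k=ay_{k-1}+\gamma-\omega_2\sum_{t\le k}y_t\quad(k\ge1).
$$

If $\gamma>2$, then $|a|^k\ge1$, so every iterate is at distance at least one from $c$.

Otherwise $|a|\le1$. Put $Z=\max_{k\le T}|y_k|$. Since $\omega_2\le1-\beta$, unrolling the recursion gives

$$
|y_k-(1-a^k)|\le\omega_2T^2Z\le Z/9 .
$$

Hence $Z\le2+Z/9$, so $Z\le9/4$ and $|y_k+a^k-1|\le\frac14$. It follows that

$$
\|x_i^{(k)}-c\|\ge\frac{|a^k+y_k|}{\sqrt2}>\frac12 .
$$

In both cases Lemma 4 applies with all radii equal to $\frac12$. ∎

### C.3 Proof of Proposition 1

The vector of outputs equals $\sum_{t<T}C_t(\mathbb 1-\mathbf s^{(t)})$, where

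$$
C_t=\gamma\sum_{k=t+1}^Tw_k(1-\gamma)^{k-1-t}W^{k-t}.
$$

We have $\sum_tC_t=\pi(W)$ for a polynomial $\pi$ of degree at most $T$ with nonnegative coefficients. Thus $\pi(\lambda)\ge\pi(1)\lambda^T$ for $\lambda\in[0,1]$.

Each output is Gaussian with mean $\pi(1)$. By walk-regularity and the Cauchy–Schwarz inequality, its variance is

$$
\frac1{2n}\sum_{t<T}\|C_t\|_F^2\ \ge\ \frac{\|\pi(W)\|_F^2}{2nT}\ \ge\ \frac{\pi(1)^2}{2nT}\sum_{j:\lambda_j\ge0}\lambda_j^{2T}.
$$

If $\pi(1)\ge\frac12$, this variance gives the stated bound. Otherwise the bias exceeds $\frac12$, which also gives it.

On the torus, at least a constant times $n/T^{p/2}$ eigenvalues satisfy $\lambda_j\ge1-1/(2T)$, with a constant depending only on $p$. Each contributes at least $\frac14$ to the sum. Linear speedup therefore requires $T=\tilde\Omega(n^{2/p})$. ∎
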